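# Multivariate functional principal component analysis for endogenously stratified data: error bounds without univariate eigengaps under random thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation error of two-step multivariate functional principal component analysis (MFPCA) for fully observed curves under choice-based sampling with known stratum shares. The error is measured from the truncated population quantities. Existing bounds grow with the univariate truncation orders and with the inverse univariate eigengaps. We show that both factors disappear when the truncation is made at a randomly drawn eigenvalue threshold, however small. Under fourth moments, eigenvalues bounded away from zero are estimated at rate $N^{-1/2}$. Eigenfunctions and scores of separated multivariate eigenvalues are estimated at rate $N^{-1/4}$ under fourth moments, $N^{-1/3}$ for bounded data, and $N^{-1/2}(1+\sqrt{\log N}/L)$ for sub-Gaussian strata, where $L\ge1$ is the logarithmic width of the threshold range. For $L=1$, the three eigenfunction rates are attained. We also prove central limit theorems that put no upper limit on the growth of the truncation orders.

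**Key words:** choice-based sampling; multivariate functional principal components; truncation; spectral gap; maximal inequality.

**AMS 2010 Mathematics Subject Classification:** 62D05; 62H25; 47A55.

**Résumé.** Nous étudions l'erreur d'estimation de l'ACP fonctionnelle multivariée en deux étapes, pour des courbes entièrement observées sous échantillonnage endogène à poids connus. Avec un seuil de troncature aléatoire, les bornes sur les éléments propres ne dépendent ni des ordres de troncature ni des écarts spectraux univariés. Pour une valeur propre multivariée séparée, la fonction propre est estimée à la vitesse $N^{-1/4}$ sous des moments d'ordre quatre, $N^{-1/3}$ pour des données bornées et, à un logarithme près, $N^{-1/2}$ pour des strates sous-gaussiennes.

## 1. Introduction

In a case-control or choice-based study, individuals are selected according to their response, and population quantities are recovered by reweighting (Manski and Lerman (1977)). Weighted functional principal component analysis (FPCA) was developed by Cardot *et al.* (2010) for survey designs and by Ahmed *et al.* (2018) for choice-based sampling (CBS).

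For vectors of functions on different domains, Happ and Greven (2018) introduced a two-step method. One keeps $J_p$ univariate components of the $p$-th function and then diagonalizes the covariance matrix of all retained scores. Agonkoui *et al.* (2023) extended this method to CBS. Their main result, Proposition 1, is the counterpart of Proposition 7 of Happ and Greven (2018). It bounds the errors of the eigenvalues and of the eigenfunctions by, respectively,

$$O_p\big(u_{\max}N^{-1/2}\max(1,\Delta_J)\big)\quad\text{and}\quad O_p\big(u_{\max}^{3/2}N^{-1/2}\max(1,\Delta_J)\big).\tag{1}$$

Here $u_{\max}=\max_pJ_p$, and $\Delta_J$ is the largest inverse gap among the retained univariate eigenvalues. Summability of the eigenvalues forces $\Delta_J\gtrsim u_{\max}^2$. The two bounds are therefore void once $u_{\max}$ reaches $N^{1/6}$ and $N^{1/7}$, whatever the distribution. Recent work on this estimator, such as Mbaka and Carey (2026), still refers to Happ and Greven (2018) for its asymptotics.

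For a single covariance operator, relative perturbation theory gives much finer bounds on spectral projectors (Mas and Ruymgaart (2015), Wahl (2019), Jirak and Wahl (2023), Bae and Polonik (2026)). Yan and Yao (2026) obtained minimax rates for growing principal subspaces from discretely observed curves. These results need a gap at the truncation point. Bounds without gaps are known for other losses, notably the excess reconstruction risk (Reiß and Wahl (2020)).

In this paper we keep the estimator and the target of Agonkoui *et al.* (2023), and we truncate at an eigenvalue threshold. For most thresholds, both $u_{\max}$ and $\Delta_J$ can then be removed from (1), for an arbitrary univariate spectrum. The leading eigenvalues converge at the root-$N$ rate under fourth moments. For eigenfunctions of separated multivariate eigenvalues, the exponent is $1/4$, $1/3$ or $1/2$ according to the tails, and none of these can be improved for this estimator. Some thresholds must be excluded, since uniform consistency fails at a prescribed one.

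Two ideas are borrowed. Averaging spectral projectors over the threshold goes back to Connes (1976). Weighting a perturbation by the square root of a resolvent follows Mas and Ruymgaart (2015) and Wahl (2019). We use such weights at every dyadic distance from the threshold, and replace the gap condition by a maximal inequality.

Section 2 describes the method and Section 3 states its asymptotic properties. Section 4 gives models that attain the rates, and Section 5 concludes. The proofs are in the Appendix.

## 2. Multivariate Functional Principal Component Analysis under Choice-Based Sampling

Let $X=(X_1,\dots,X_P)^\top$ take values in $\mathcal H=\mathcal L^2(I_1)\times\dots\times\mathcal L^2(I_P)$, with inner product $\langle f,g\rangle=\sum_p\langle f_p,g_p\rangle$. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For a projector $\Pi$, we set $\Pi^\perp=I-\Pi$.

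### 2.1. Sampling context

A response $Y\in\{0,1\}$ divides the population into two strata with known shares $Q(i)>0$. The observations $(X^{(n)},Y_n)$, $n=1,\dots,N$, are i.i.d. Each is obtained by choosing stratum $i$ with probability $H(i)$ and then drawing from the population law of $X$ given $Y=i$. Put

$$w_n=Q(Y_n)/H(Y_n),\qquad U^{(n)}=w_n^{1/2}X^{(n)},$$

and let $U$ denote a generic copy of $U^{(n)}$. In the population, $X$ is centered with covariance operator $\Gamma$, so that $\mathbb E(U\otimes U)=\Gamma$.

### 2.2. Multivariate Karhunen-Loève representation

Let $(\lambda_j,\phi_j)$ be the eigenelements of $\Gamma$, and $(\lambda_{p,k},\phi_{p,k})$ those of the covariance operator $\Gamma_p$ of $X_p$. Eigenvalues are listed in nonincreasing order and completed by zeros. In case of ties, any eigenbasis may be used.

Let $\Pi_p$ be the projector onto the span of $\phi_{p,1},\dots,\phi_{p,J_p}$, and let $\mathbf\Pi=\bigoplus_p\Pi_p$. The truncated process is $X^{[J]}=\mathbf\Pi X$, and the target of the method is

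$$\Gamma^{[J]}=\mathbf\Pi\Gamma\mathbf\Pi .$$

Its matrix in the retained univariate bases is $\mathbf Z$, of order $J_+=\sum_pJ_p$. Its eigenelements are $(\lambda_j^{[J]},\phi_j^{[J]})$, with $\phi_j^{[J]}$ in the range of $\mathbf\Pi$ for $j\le J_+$. The scores are $\xi_j^{[J](n)}=\langle X^{(n)},\phi_j^{[J]}\rangle$. With $\lambda_0^{[J]}=\infty$, the $j$-th multivariate gap is

$$\gamma_j=\min\big(\lambda_{j-1}^{[J]}-\lambda_j^{[J]},\ \lambda_j^{[J]}-\lambda_{j+1}^{[J]}\big).$$

### 2.3. Empirical MFPCA under CBS

Let $\hat\Gamma=N^{-1}\sum_nU^{(n)}\otimes U^{(n)}$, with diagonal blocks $\hat\Gamma_p$. Dividing by $N-1$ instead would only rescale the empirical eigenvalues.

**Step 1.** Compute the eigenelements $(\hat\lambda_{p,k},\hat\phi_{p,k})$ of each $\hat\Gamma_p$, and the scores $\langle X_p^{(n)},\hat\phi_{p,k}\rangle$ for $k\le J_p$.

**Step 2.** Stack the scores of individual $n$ in a vector $\Xi_n$, and set $\hat{\mathbf Z}=N^{-1}\sum_nw_n\Xi_n\Xi_n^\top$.

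**Step 3.** Compute the eigenelements $(\hat\lambda_j,\hat{\mathbf v}_j)$ of $\hat{\mathbf Z}$.

**Step 4.** Let $\hat\phi_j$ have components $\sum_{k\le J_p}[\hat{\mathbf v}_j]_{p,k}\hat\phi_{p,k}$, and set $\hat\xi_j^{(n)}=\Xi_n^\top\hat{\mathbf v}_j=\langle X^{(n)},\hat\phi_j\rangle$.

Let $\hat\Pi_p$ and $\hat{\mathbf\Pi}$ be the empirical counterparts of $\Pi_p$ and $\mathbf\Pi$. Then $(\hat\lambda_j,\hat\phi_j)$ are the eigenelements of $\hat\Gamma^{[J]}=\hat{\mathbf\Pi}\hat\Gamma\hat{\mathbf\Pi}$, and the reconstructed curves are $\hat X_p^{[J](n)}=\hat\Pi_pX_p^{(n)}$.

Given thresholds $\tau_p>0$, define

$$J_p^0=\#\{k:\lambda_{p,k}>\tau_p\},\qquad \hat J_p=\#\{k:\hat\lambda_{p,k}>\tau_p\}.$$

In practice one takes $J_p=\hat J_p$. As in (1), the same orders are always used in the estimator and in the target.

## 3. Asymptotic Properties

Fix a constant $\kappa\ge2$. We always assume the following.

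- **(A1)** $H(i)\ge1/\kappa$ and $\mathbb E(\|X\|^4\mid Y=i)\le\kappa$ for $i=0,1$.
- **(A2)** The vector $(\tau_1,\dots,\tau_P)$ is independent of the sample, and each $\log\tau_p$ has a density bounded by $1/L$, where $L\ge1$. Each $J_p$ is a possibly random integer between $J_p^0$ and $\hat J_p$, endpoints included.

Faster rates follow from either of two further conditions.

- **(A3)** $\|X\|\le\kappa$ almost surely.
- **(A4)** Within each stratum, $\|\langle X_p,f\rangle\|_{\psi_2}\le\kappa\|\langle X_p,f\rangle\|_{L^2}$ for all $p$ and $f$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

Assumption (A2) holds when $\log\tau_p$ is uniform on an interval of length $L$. This interval may be located anywhere and may depend on $N$, and the thresholds may coincide. Assumption (A4) holds, with an absolute $\kappa$, for Gaussian strata with arbitrary means and covariances. Nothing is assumed about the spacing or multiplicity of the $\lambda_{p,k}$.

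Set

$$r_N=\begin{cases}N^{-1/4}&\text{in general},\\ N^{-1/3}&\text{under (A3)},\\ N^{-1/2}\big(1+\sqrt{\log N}/L\big)&\text{under (A4)}.\end{cases}$$

In Proposition 1 and in the lemmas, $O_p$ is uniform. That is, $T=O_p(r_N)$ means that for every $\eta>0$ there is a constant $C$, depending only on $\eta$, $\kappa$ and $P$, such that $\mathbb P(T>Cr_N)\le\eta$ for all $N\ge2$. The probability covers both the sample and the thresholds. In particular, the bounds do not deteriorate when the cases become rare in the population.

**Proposition 1 (Estimation Error).** *Assume (A1) and (A2). Then*

$$\sup_{j\ge1}\big|\hat\lambda_j^2-(\lambda_j^{[J]})^2\big|=O_p(N^{-1/2}).\tag{2}$$

*Choose signs so that $\langle\hat\phi_j,\phi_j^{[J]}\rangle\ge0$. In each of the three cases defining $r_N$, and for every $n$ and $p$,*

$$\|\hat\Gamma^{[J]}-\Gamma^{[J]}\|_2+\min_{\mathbf O}\|\mathbf O^\top\hat{\mathbf Z}\mathbf O-\mathbf Z\|_2=O_p(r_N),\tag{3}$$

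$$\max_{j\le J_+}\gamma_j\|\hat\phi_j-\phi_j^{[J]}\|=O_p(r_N),\qquad \max_{j\le J_+}\gamma_j\big|\hat\xi_j^{(n)}-\xi_j^{[J](n)}\big|=O_p(r_N),\tag{4}$$

$$\tau_p^{1/2}\,\big\|\hat X_p^{[J](n)}-X_p^{[J](n)}\big\|=O_p(r_N).\tag{5}$$

*The minimum in (3) is over block-diagonal orthogonal matrices with blocks of orders $J_1,\dots,J_P$.*

The matrix $\mathbf O$ replaces the usual sign convention for univariate eigenfunctions, which is insufficient when there are ties. Such a change of basis does not affect the output of the algorithm. The multivariate gap $\gamma_j$ is also present in (1), inside the constant. Only the reconstruction bound (5) involves the size of the threshold.

**Remark 1.** By Fubini's theorem and Markov's inequality, the bounds hold with probability $1-\eta$ at every fixed threshold vector outside a set of probability $\eta$. With $J_p=J_p^0$, they are then statements about nonrandom orders, as in (1).

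**Remark 2.** For arbitrary orders, Theorem 2 of Yu *et al.* (2015) gives $\|\hat{\mathbf\Pi}-\mathbf\Pi\|_2\le C\Delta_J\|\hat\Gamma-\Gamma\|_2$. Inequality (19) below then gives (3) and (4) with $N^{-1/2}\max(1,\Delta_J)$ in place of $r_N$, so the smaller rate may always be used. That observation is routine. The content of Proposition 1 is that $\Delta_J$ can be dropped as well.

For a fixed law and design, $\sqrt N(\hat\Gamma-\Gamma)$ converges in distribution, in Hilbert–Schmidt norm, to a centered Gaussian operator $\mathcal G$ with the covariance of $U\otimes U$. The next result recovers the limits of untruncated PCA (Dauxois *et al.* (1982)), however fast the orders grow.

**Proposition 2 (Limit Distribution).** *Fix the population law and the design. Assume (A1), (A2), and that $\max_p\tau_p\to0$ in probability. Let $\lambda_j>0$ be a simple eigenvalue of $\Gamma$. Then $\lambda_j^{[J]}$ and $\gamma_j$ converge in probability to positive limits, and*

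$$\sqrt N\,(\hat\lambda_j-\lambda_j^{[J]})\Rightarrow\mathcal N\big(0,\operatorname{Var}(\langle U,\phi_j\rangle^2)\big).$$

*If moreover (A4) holds and $L\ge\sqrt{\log N}$, then $\hat\Gamma^{[J]}-\Gamma^{[J]}=\hat\Gamma-\Gamma+o_p(N^{-1/2})$ in Hilbert–Schmidt norm. In that case, with signs aligned with $\phi_j$,*

$$\sqrt N\,(\hat\phi_j-\phi_j^{[J]})\Rightarrow\sum_{k\ne j}\frac{\langle\mathcal G\phi_j,\phi_k\rangle}{\lambda_j-\lambda_k}\,\phi_k .$$

For example, the conditions on the thresholds hold for large $N$ if $\tau_p=N^{-t}$, with $t$ uniform on any fixed interval $[t_1,t_2]\subset(0,\infty)$.

## 4. Worst-case models

### 4.1. Three models

Take $P=2$, $Y$ independent of $X$, and $Q(i)=H(i)=1/2$. Let $X_2=Sf$, where $f$ is a unit function and $S$ is a centered real variable with variance one. Let $e_1,e_2,\dots$ be orthonormal in $\mathcal L^2(I_1)$. We use $J_p=\hat J_p$ and a common threshold $\tau$, with $\log(\tau/\tau_0)$ uniform on $[0,1]$. Thus $L=1$.

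**Model 1: fourth moments.** Let $\tau_0=N^{-1/2}$ and $X_1=ST$, where $S$ is a random sign independent of $T$. The variable $T$ takes the values $\sqrt{\tau_0}\,e_1$, $\sqrt{10N\tau_0}\,e_1$ and $\sqrt{10\tau_0}\,e_2$, with probabilities $1/2-1/N$, $1/N$ and $1/2$.

**Model 2: bounded data.** Let $m=\lfloor N^{1/3}\rfloor$, $\tau_0=1/(4m)$, and $\beta_k=(m+1-k)/m^2$ for $k\le m$. Again $X_1=ST$, but now $T=e_k$ with probability $\beta_k$, and $T=0$ with the remaining probability.

**Model 3: Gaussian data.** Take $\tau_0$ and the covariance operator of Model 2, with $m=\lfloor N^{1/20}\rfloor$, and let $X$ be centered Gaussian.

For an absolute $\kappa$, all three models satisfy (A1), Model 2 satisfies (A3), and Model 3 satisfies (A4). Their nonzero univariate eigenvalues are simple.

**Proposition 3 (Sharpness).** *There is $c>0$ such that, for all large $N$, each model has $\gamma_1\ge1/2$ whenever $J_2=1$, and*

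$$\mathbb P\big(J_2=1,\ \|\hat\phi_1-\phi_1^{[J]}\|\ge c\,r_N\big)\ge c,$$

*where $r_N$ is $N^{-1/4}$, $N^{-1/3}$ and $N^{-1/2}(1+\sqrt{\log N})$ in Models 1, 2 and 3 respectively.*

### 4.2. Discussion

The three models exhibit different sources of error. In Model 1, missing one rare observation reverses the order of two components. In Model 2, sampling noise exchanges the eigenvalues adjacent to the threshold. In Model 3, the order is preserved, but many small rotations across the threshold add up to a logarithm.

The randomization cannot simply be omitted. In Model 2, let $T$ take only the nonzero values $e_1$ and $e_2$, with probabilities $1/4+1/N$ and $1/4-1/N$. Fix either $\tau=1/4$ or $J_1=J_2=1$. With probability bounded below, the estimator retains $e_2$ while the target retains $e_1$. The off-diagonal block of $\hat\Gamma^{[J]}-\Gamma^{[J]}$ then has norm at least $1/4$.

## 5. Conclusion

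With a random threshold, the error bounds for the MFPCA eigenelements under CBS involve neither the number of univariate components nor their spacing. For sub-Gaussian strata and $L\ge\sqrt{\log N}$, separated eigenelements are estimated at the parametric rate.

The results concern fully observed curves and known stratum shares. They leave the approximation error $\Gamma^{[J]}-\Gamma$ unchanged. Proposition 3 shows that the uniform eigenfunction bounds are exact for this estimator when $L=1$, but it is not a lower bound over all estimators. We make no claim of optimality for (5).

## Appendix.

Constants $C$ depend only on $\kappa$ and $P$. Put $\varepsilon=\|\hat\Gamma-\Gamma\|_2$. By (A1),

$$\operatorname{tr}\Gamma\le C,\qquad \mathbb E\varepsilon^2\le\mathbb E\|U\|^4/N\le C/N.$$

We fix $p$ and drop it from $\tau$, $J$, $J^0$, $\hat J$, $\Pi$ and $\hat\Pi$. Write

$$B=\Gamma_p,\qquad A=\hat\Gamma_p,\qquad V=A-B,\qquad D=\hat\Pi-\Pi .$$

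We work on the closure of the range of $B$, which contains the $X_p^{(n)}$ almost surely. Let $(\beta_k,e_k)$ and $(\alpha_k,\hat e_k)$ be the eigensystems of $B$ and $A$ on this space, and put $V_{kl}=\langle e_k,Ve_l\rangle$. We have

$$|\alpha_k-\beta_k|\le\varepsilon,\qquad(\alpha_k-\beta_l)\langle\hat e_k,e_l\rangle=\langle\hat e_k,Ve_l\rangle.\tag{6}$$

Let $K_0$ and $\hat K_0$ be the $p$-th block rows of $\Gamma$ and $\hat\Gamma$. Polar decomposition of the $p$-th block row of $\Gamma^{1/2}$ gives $K_0=B^{1/2}G_0$ with $\|G_0\|_2^2\le\operatorname{tr}\Gamma$. Likewise $\hat K_0=A^{1/2}\hat G_0$ with $\|\hat G_0\|_2^2\le\operatorname{tr}\hat\Gamma$.

We shall bound $\|DK\|_2$ for two kinds of operators $K$:

- **(a)** $K=B^{1/2}G$, where $G$ is nonrandom and $\|G\|_2\le1$. Here we set $g_k=\|G^*e_k\|$.
- **(b)** $K=\tau^{1/2}X_p^{(n)}$, viewed as an operator defined on $\mathbb R$. Here we set $g_k=|\langle X_p^{(n)},e_k\rangle|$.

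In both cases the $g_k$ are independent of $\tau$, the sum $g^2=\sum_kg_k^2$ has expectation at most $C$, and

$$\|K^*e_k\|^2\le\max(\beta_k,\tau)\,g_k^2.\tag{7}$$

For $r,y>0$, define

$$\mu(r)=\sum_{|\beta_k-\tau|\le r}\|K^*e_k\|^2,\qquad W_y=(|B-\tau|+y)^{-1/2},\qquad\delta(y)=\|W_yVW_y\|.$$

The function $\delta$ is nonincreasing. For $h\in\tau2^{\mathbb Z}$, let $\mathcal Y=\{y\in\tau2^{\mathbb Z}:h\le y\le\tau/2\}$, which may be empty, and let $\bar y=\max(h,\tau)$. The following spectral projectors sum to the identity:

$$E_0=\mathbb 1(|B-\tau|\le h),\qquad E_y^\pm=\mathbb 1\big(y<\pm(B-\tau)\le2y\big)\ \ (y\in\mathcal Y),\qquad E_\infty=\mathbb 1(B>\tau+\bar y).$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,3)$. Put $f_y^\pm(x)=\chi(\pm(x-\tau)/y)$. Let $f[\cdot,\cdot]$ denote the divided difference of $f$, and let $\mathcal L_f(V)$ be the operator with entries $f[\beta_k,\beta_l]V_{kl}$. This is the Daleckii–Krein derivative (see Birman and Solomyak (2003)). Finally, set

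$$\Lambda^\pm(V)=\sum_{y\in\mathcal Y}\mathcal L_{f_y^\pm}(V)E_y^\pm .$$

**Lemma 1.** *For $f=f_y^\pm$ and any bounded self-adjoint $V'$, we have $\|\mathcal L_f(V')\|\le C\|W_yV'W_y\|$. If $\delta(h)\le1/2$, then, with $R_0=\mu(h)^{1/2}+C\bar y^{1/2}\delta(\bar y)g$,*

$$\|DK\|_2\le R_0+C\sum_{y\in\mathcal Y}\delta(y)\mu(2y)^{1/2},\tag{8}$$

$$\|DK\|_2\le R_0+C\sum_{y\in\mathcal Y}\delta(y)^2\mu(2y)^{1/2}+\sum_\pm\|\Lambda^\pm(V)K\|_2.\tag{9}$$

**Proof of Lemma 1.** *Position of the cut.* The hypothesis gives $\pm V\preceq\frac12(|B-\tau|+h)$. The maps $x\mapsto x\pm\frac12(|x-\tau|+h)$ are increasing, so the min-max principle yields

$$|\alpha_k-\beta_k|\le\tfrac12(|\beta_k-\tau|+h).$$

By (A2), $\min(\alpha_{J+1},\beta_{J+1})\le\tau<\max(\alpha_J,\beta_J)$, where $\alpha_0=\beta_0=\infty$. Therefore

$$\alpha_{J+1}\le\tau+h/2,\qquad\alpha_J\ge\tau-h/2,\qquad\beta_{J+1}\le\tau+h,\qquad\beta_J\ge\tau-h.\tag{10}$$

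*Resolvents.* Let $y\ge h$, $z=\tau+iy$, $W=W_y$, $R=(B-z)^{-1}$ and $\hat R=(A-z)^{-1}$. Then $R=WSW$ for an operator $S$ with $\|S\|\le\sqrt2$. Moreover $\hat R=W\hat SW$, where $\hat S=(I+SWVW)^{-1}S$ has norm at most $5$. The resolvent identity and $\|W\|^2\le1/y$ give

$$\|\hat R-R\|\le C\delta(y)/y,\qquad\|\hat R-R+RVR\|\le C\delta(y)^2/y.\tag{11}$$

*Smooth functions.* Let $\zeta(x)=1+2iy/(x-z)$. It maps $\mathbb R$ onto the unit circle minus the point $1$, and it depends on $x$ only through $(x-\tau)/y$. A Fourier expansion on the circle gives $f_y^\pm=\sum_{q\in\mathbb Z}c_q^\pm\zeta^q$. The coefficients depend only on $\chi$, and $\sum_qq^2|c_q^\pm|<\infty$.

The operators $\zeta(A)$ and $\zeta(B)$ are unitary, and their difference is $d=2iy(\hat R-R)$. Telescoping twice gives, for $q\ge1$,

$$\Big\|\zeta(A)^q-\zeta(B)^q-\sum_{s=0}^{q-1}\zeta(B)^s\,d\,\zeta(B)^{q-1-s}\Big\|\le q^2\|d\|^2.$$

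By (11), replacing $d$ by $-2iyRVR$ changes the sum by at most $Cq\delta(y)^2$. The sum then equals $\mathcal L_{\zeta^q}(V)$, as one sees by comparing entries. This representation also shows that $\|\mathcal L_{\zeta^q}(V')\|\le Cq\|WV'W\|$ for every $V'$, with no smallness condition. Negative powers are handled by taking adjoints. Summing over $q$ proves the first assertion of the lemma and, for $f=f_y^\pm$,

$$\|f(A)-f(B)-\mathcal L_f(V)\|\le C\delta(y)^2,\qquad\|f(A)-f(B)\|\le C\delta(y).\tag{12}$$

By (10), we have $\Pi E_y^+=E_y^+$, $\Pi E_y^-=0$, $\hat\Pi^\perp f_y^+(A)=0$ and $\hat\Pi f_y^-(A)=0$. Hence

$$DE_y^+=\hat\Pi^\perp\big(f_y^+(A)-f_y^+(B)\big)E_y^+,\qquad DE_y^-=-\hat\Pi\big(f_y^-(A)-f_y^-(B)\big)E_y^-.$$

Multiply by $K$, sum over $y$, and use (12) together with $\|E_y^\pm K\|_2^2\le\mu(2y)$. This produces the sums in (8) and (9).

*The two remaining projectors.* Since $\|D\|\le1$, we have $\|DE_0K\|_2^2\le\mu(h)$. Next put $T=\hat\Pi^\perp E_\infty B^{1/2}$. By (7) and (10), $\|DE_\infty K\|_2\le\|T\|g$. Also,

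$$T=(A\hat\Pi^\perp)\,T\,(B^{-1}E_\infty)-\hat\Pi^\perp VB^{-1/2}E_\infty.$$

The first term has norm at most $\frac{\tau+h/2}{\tau+\bar y}\|T\|\le\frac34\|T\|$. Taking $y=\bar y$, the second term factors as

$$\hat\Pi^\perp(A-z)\cdot W\hat S\cdot WVW\cdot W^{-1}B^{-1/2}E_\infty .$$

The four factors have norms at most $2\bar y$, $5\bar y^{-1/2}$, $\delta(\bar y)$ and $\sqrt2$. Thus $\|T\|\le C\bar y^{1/2}\delta(\bar y)$. $\square$

The next lemma takes the place of a gap condition. Define

$$a=\sup_{0<r\le\tau/2}\frac\tau r\sum_{|\beta_k-\tau|\le r}\beta_k,\qquad b=\sup_{0<r\le\tau/2}\frac\tau r\sum_{|\beta_k-\tau|\le r}g_k^2,\qquad\theta(y)=1+a+a\log_+(\tau/y).$$

**Lemma 2.** *We have $a=O_p(1/L)$ and $b=O_p(1/L)$. Moreover,*

$$\mu(r)\le2br\ \text{ if }r\le\tau/2,\qquad\mu(r)\le3g^2r\ \text{ if }r>\tau/2,\tag{13}$$

*and, for all $y>0$,*

$$\max\Big(1,\frac\tau y\Big)\operatorname{tr}(BW_y^2)\le\frac{C\theta(y)}y,\quad\ \tau\operatorname{tr}(BW_y^4)\le C\Big(\frac1\tau+\frac ay\Big),\quad\ \operatorname{tr}(B^2W_y^4)\le\frac{C(1+a)}y.\tag{14}$$

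**Proof of Lemma 2.** The Hardy–Littlewood inequality states that, for a finite measure $\nu$ on $\mathbb R$, the set of $t$ with $\sup_{s>0}\nu([t-s,t+s])/s>x$ has length at most $C\nu(\mathbb R)/x$. Now $|\beta_k-\tau|\le r\le\tau/2$ implies $|\log\beta_k-\log\tau|\le2r/\tau$. Apply the inequality, conditionally on the sample, to masses $\beta_k$ or $g_k^2$ placed at the points $\log\beta_k$. By (A2),

$$\mathbb P(a>x)+\mathbb P(b>x)\le C/(Lx).$$

The bounds (13) follow from (7). For a continuous nonincreasing $\varphi\ge0$, integration over level sets gives

$$\sum_{|\beta_k-\tau|\le\tau/2}\beta_k\,\varphi(|\beta_k-\tau|)\le\frac a\tau\int_0^{\tau/2}\varphi(r)\,dr.$$

For $\varphi(r)=(r+y)^{-1}$, the right side is $(a/\tau)\log(1+\tau/(2y))$. For $\varphi(r)=(r+y)^{-2}$, it is at most $a/(\tau y)$. The indices in this sum satisfy $\beta_k\le3\tau/2$.

The other indices satisfy $|\beta_k-\tau|\ge\max(\tau,\beta_k)/3$. They contribute at most $C/\tau$, $C/\tau^2$ and $C/y$ to the three traces in (14). This proves (14), except for its first inequality when $y>\tau$. In that case use $\operatorname{tr}(BW_y^2)\le\operatorname{tr}(B)/y$. $\square$

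Let $\mathbb E_\tau$ denote expectation given $\tau$.

**Lemma 3.** *(i) For all $y>0$, $\mathbb E_\tau\delta(y)\le C/(y\sqrt N)$.*

*(ii) Under (A3), $\mathbb E_\tau\delta(y)^4\le C(1+a)/(N^2y^3)$ for $y\ge1/N$.*

*(iii) Under (A4), $\mathbb E_\tau\delta(y)\le C\big(\theta(y)/(Ny)\big)^{1/2}$ whenever $\theta(y)\le Ny$.*

**Proof of Lemma 3.** Part (i) follows from $\delta(y)\le\varepsilon/y$.

For (ii), write $W_yVW_y=N^{-1}\sum_nT_n$, where $T_n=W_yU_p^{(n)}\otimes W_yU_p^{(n)}-BW_y^2$. Given $\tau$, the $T_n$ are i.i.d. and centered. Expanding the fourth power and using $\operatorname{tr}(T_1T_2T_1T_2)\le\operatorname{tr}(T_1^2T_2^2)$, we get

$$\mathbb E_\tau\delta(y)^4\le\mathbb E_\tau\operatorname{tr}\big[(W_yVW_y)^4\big]\le N^{-3}\mathbb E_\tau\operatorname{tr}T_1^4+3N^{-2}\operatorname{tr}\big[(\mathbb E_\tau T_1^2)^2\big].$$

Since $\|W_yU_p\|^2\le C/y$, we have $\operatorname{tr}T_1^4\le C/y^4$ and $\mathbb E_\tau T_1^2\preceq(C/y)BW_y^2$. The last inequality of (14) and $Ny\ge1$ give (ii).

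For (iii), note that $Q(i)\,\mathbb E(\langle X_p,f\rangle^2\mid Y=i)\le\langle Bf,f\rangle$. Hence (A1) and (A4) give, in each stratum and therefore for the sampled mixture,

$$\|\langle U_p,f\rangle\|_{\psi_2}^2\le\kappa^3\langle Bf,f\rangle.\tag{15}$$

We use Theorem 9.2.4 of Vershynin (2018); see also Koltchinskii and Lounici (2017). It states that if the $\psi_2$ norms of the marginals of a random vector are at most a constant times their $L^2$ norms, then its second moment matrix $\Sigma$ and the empirical version $\hat\Sigma$ satisfy

$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N\Big).$$

The bound is dimension-free and extends to Hilbert spaces by finite-dimensional projection. Centering plays no role, since multiplying by a random sign leaves $\hat\Sigma$ unchanged. Apply it to $W_yU_p$, for which $\Sigma=BW_y^2$ and $\|\Sigma\|\le\max(1,\tau/y)$. The first inequality of (14) gives (iii). $\square$

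**Lemma 4.** *For $K$ of kind (a) or (b), $\|DK\|_2=O_p(r_N)$.*

**Proof of Lemma 4.** Let $M\ge1$ be a large constant.

*The general and bounded cases.* Put $h_0=CN^{-1/2}$ in general, and $h_0=C(1+a)^{1/3}N^{-2/3}$ under (A3). By Lemma 3, $\mathbb E_\tau\delta(y)\le(h_0/y)^{3/4}$ for $y\ge h_0$. Choose $h\in\tau2^{\mathbb Z}\cap[Mh_0,2Mh_0)$. Then $\mathbb P(\delta(h)>1/2)\le2M^{-3/4}$. Outside this event, (8) and (13) give

$$\|DK\|_2\le C(b+g^2)^{1/2}\Big(h^{1/2}+\sum_{y\in\mathcal Y\cup\{\bar y\}}\delta(y)y^{1/2}\Big).$$

Summing a geometric series, the last factor has conditional expectation at most $Ch^{1/2}$. Since $h_0^{1/2}=O_p(r_N)$ and $b+g^2=O_p(1)$, the claim follows.

*The sub-Gaussian case.* Let $h$ be the smallest $y\in\tau2^{\mathbb Z}$ with $Ny\ge M\theta(y)$. The function $\theta$ is nonincreasing and satisfies $\theta(y/2)\le2\theta(y)$. Hence

$$1/N\le h\le4M\theta(h)/N,\qquad\theta(y)/(Ny)\le h/(My)\ \text{ for }y\ge h.\tag{16}$$

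By Lemma 3, $\mathbb P(\delta(h)>1/2)\le CM^{-1/2}$. Also, $a=0$ unless $\tau\le2\beta_1\le C$, so $\theta(h)\le C(1+a\log N)$. Lemma 2 then shows that

$$\omega:=b\,\theta(h)+g^2(1+a)=O_p\big(1+L^{-2}\log N\big).$$

It remains to bound each term of (9) by $(\omega/N)^{1/2}O_p(1)$, for fixed $M$. From (13),

$$\mu(r)\le6\,\omega r/\theta(r)\qquad(r\ge h).\tag{17}$$

By (16) and (17), $\mu(h)\le24M\omega/N$. By Lemma 3, $\mathbb E_\tau\bar y^{1/2}\delta(\bar y)\le C((1+a)/N)^{1/2}$. These two bounds handle $R_0$.

To separate $K$ from the perturbation, write $V=V'+V''$, where $V''=N^{-1}(U_p^{(n)}\otimes U_p^{(n)}-B)$. For kind (a), take $n=1$. Put $\rho(y)=\delta(y)+\|W_yV''W_y\|^{1/2}$. Lemma 3 and (14) give $\mathbb E_\tau\rho(y)\le C(\theta(y)/(Ny))^{1/2}$ for $y\ge h$. By Lemma 1 and (17),

$$\sum_{y\in\mathcal Y}\delta(y)^2\mu(2y)^{1/2}+\sum_\pm\|\Lambda^\pm(V'')K\|_2\le C\omega^{1/2}\Big(\sum_{y\in\mathcal Y}\rho(y)\big(y/\theta(y)\big)^{1/4}\Big)^2 .$$

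By (16), the sum in parentheses has conditional expectation at most $CN^{-1/4}\sum_{y\in\mathcal Y}(h/y)^{1/4}\le CN^{-1/4}$, as required.

Finally, fix a sign. The operator $\Lambda^\pm(V')$ has entries $c_{kl}V'_{kl}$, where the $c_{kl}$ depend only on $\tau$ and $B$. If $e_l$ lies in the range of $E_y^\pm$, then $\beta_l\le2\tau$ and

$$|c_{kl}|\le\min\big(C/y,\ |\beta_k-\beta_l|^{-1}\big)\le C/(|\beta_k-\tau|+y).$$

If $e_l$ lies in none of these ranges, then $c_{kl}=0$. With $C_k=\sum_lc_{kl}\,e_l\otimes e_l$, we have $\|\Lambda^\pm(V')K\|_2^2=\sum_k\|K^*C_kV'e_k\|^2$.

Condition on $\tau$ and on the $n$-th observation. This fixes $K$ and $\omega$, while $V'$ remains a sum of independent centered terms. By (15), $\mathbb E\langle U_p,e\rangle^2\langle U_p,f\rangle^2\le C\langle Be,e\rangle\langle Bf,f\rangle$ for all $e,f$. The conditional expectation of $\|\Lambda^\pm(V')K\|_2^2$ is therefore at most

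$$\frac CN\sum_{k,l}\beta_k\beta_lc_{kl}^2\|K^*e_l\|^2\le\frac CN\sum_{y\in\mathcal Y}\tau\operatorname{tr}(BW_y^4)\,\mu(2y)\le\frac CN\sum_{y\in\mathcal Y}\Big(\frac1\tau+\frac ay\Big)\mu(2y).$$

By (13), the terms with $y\le\tau/4$ contribute at most $Cb\,\theta(h)/N$. The term $y=\tau/2$ contributes at most $Cg^2(1+a)/N$. The total is at most $C\omega/N$, and Markov's inequality completes the proof. $\square$

**Lemma 5.** *Under (A1) and (A2) alone, $\|K_0^*DK\|=O_p(N^{-1/2})$ for $K$ of kind (a).*

**Proof of Lemma 5.** Let $D_t=\mathbb 1(A>t)-\mathbb 1(B>t)$. Take a measurable function $s$ with $|s|\le1$ and compact support in $(0,\infty)$, and set $F(x)=\int_0^xs(t)\,dt/t$. Then $\int s(t)D_t\,dt/t=F(A)-F(B)$.

Since $\sqrt{xx'}\,|\log(x/x')|\le|x-x'|$, identity (6) gives

$$\big|\langle\hat e_k,A^{1/2}(F(A)-F(B))B^{1/2}e_l\rangle\big|\le|\langle\hat e_k,Ve_l\rangle|.$$

Thus $\|A^{1/2}(F(A)-F(B))B^{1/2}\|_2\le\varepsilon$. Taking the supremum over $s$, we obtain for all vectors $u,v$

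$$\int_0^\infty\big|\langle u,A^{1/2}D_tB^{1/2}v\rangle\big|\,\frac{dt}t\le\varepsilon\|u\|\|v\|.$$

Given the sample, let $u,v$ be independent centered Gaussian vectors with covariances $\hat G_0\hat G_0^*$ and $GG^*$. The bilinear form above has second moment $\sigma_t^2=\|\hat K_0^*D_tK\|_2^2$ and fourth moment at most $9\sigma_t^4$. By Hölder's inequality, its first absolute moment is at least $\sigma_t/3$. Hence

$$\int_0^\infty\|\hat K_0^*D_tK\|_2\,\frac{dt}t\le3\varepsilon(\operatorname{tr}\hat\Gamma)^{1/2}.$$

By (A2), Markov's inequality and $\|\hat K_0-K_0\|\le\varepsilon$,

$$\|K_0^*D_\tau K\|=O_p(N^{-1/2}).\tag{18}$$

We now pass from equal thresholds to equal orders. Let $\Pi_{(k)}$ and $\hat\Pi_{(k)}$ denote the projectors of order $k$. Then

$$D-D_\tau=(\hat\Pi_{(J)}-\hat\Pi_{(\hat J)})-(\Pi_{(J)}-\Pi_{(J^0)}).$$

Each bracket $T$ is a projector up to sign, so $\|K_0^*TK\|\le\|TK_0\|_2\|TK\|_2$. Since $K_0$ is of kind (a) up to a constant, it suffices to show that $\|TK\|_2=O_p(N^{-1/4})$.

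If $\min(J^0,\hat J)<k\le\max(J^0,\hat J)$, then $\tau$ lies between $\alpha_k$ and $\beta_k$, so $|\beta_k-\tau|\le\varepsilon$. For $J'\in\{J^0,\hat J\}$, it follows from (13) that

$$\|(\Pi_{(J)}-\Pi_{(J')})K\|_2^2\le\mu(\varepsilon)\le3(b+g^2)\varepsilon=O_p(N^{-1/2}).$$

This handles the second bracket. The first equals $D-(\hat\Pi_{(\hat J)}-\Pi_{(\hat J)})+(\Pi_{(J)}-\Pi_{(\hat J)})$. We conclude by applying Lemma 4 with the orders $J$ and $\hat J$. $\square$

**Proof of Prop. 1.** Put $\mathbf D=\hat{\mathbf\Pi}-\mathbf\Pi$. Summing Lemmas 4 and 5 over $p$ gives

$$\|\mathbf D\Gamma\|_2=O_p(r_N),\qquad\|\Gamma\mathbf D\Gamma\|=O_p(N^{-1/2}).$$

*Eigenvalues.* Let $\Pi'$ and $\Pi''$ be orthogonal projectors in $\mathcal H$. Let $\ell'$ and $\ell''$ be the $j$-th eigenvalues of $T=\Pi'\Gamma\Pi'$ and of $\Pi''\Gamma\Pi''$. Suppose that $\ell'>\ell''$, and put $d=\|\Gamma(\Pi'-\Pi'')\Gamma\|$.

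For $f$ in the span of the first $j$ eigenvectors of $T$, let $u=\Gamma^{1/2}f$. Then $\|u\|^2=\langle Tf,f\rangle\ge\ell'\|f\|^2$, and

$$\langle\Gamma^{1/2}\Pi''\Gamma^{1/2}u,u\rangle\ge\|Tf\|^2-d\|f\|^2\ge(\ell'-d/\ell')\|u\|^2.$$

These vectors $u$ form a space of dimension $j$, and $\Gamma^{1/2}\Pi''\Gamma^{1/2}$ has the same nonzero eigenvalues as $\Pi''\Gamma\Pi''$. Hence $\ell''\ge\ell'-d/\ell'$, and so $\ell'^2-\ell''^2\le2d$.

Apply this to $\mathbf\Pi$ and $\hat{\mathbf\Pi}$ in either order. Compare $\hat{\mathbf\Pi}\Gamma\hat{\mathbf\Pi}$ with $\hat\Gamma^{[J]}$ by Weyl's inequality. The left side of (2) is then at most $2\|\Gamma\mathbf D\Gamma\|+\varepsilon(2\lambda_1+\varepsilon)$, which proves (2).

*Operators and matrices.* Let $\Phi,\hat\Phi:\mathbb R^{J_+}\to\mathcal H$ be the isometries given by the retained bases, so that $\mathbf Z=\Phi^*\Gamma\Phi$ and $\hat{\mathbf Z}=\hat\Phi^*\hat\Gamma\hat\Phi$. By polar decomposition in each block, choose $\mathbf O$ such that $\Psi=\hat\Phi\mathbf O$ makes $\Omega=\Phi^*\Psi$ symmetric and nonnegative. Then

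$$\mathbf D(\Psi+\Phi)=(\Psi-\Phi)(I+\Omega),$$

which gives $\|\Gamma(\Psi-\Phi)\|_2\le2\|\mathbf D\Gamma\|_2$. Consequently,

$$\|\hat\Gamma^{[J]}-\Gamma^{[J]}\|_2\le\varepsilon+2\|\mathbf D\Gamma\|_2,\qquad\|\mathbf O^\top\hat{\mathbf Z}\mathbf O-\mathbf Z\|_2\le\varepsilon+4\|\mathbf D\Gamma\|_2.\tag{19}$$

This proves (3).

*Eigenfunctions, scores and curves.* Corollary 1 of Yu *et al.* (2015), applied to our two finite-rank operators, states that

$$\gamma_j\|\hat\phi_j-\phi_j^{[J]}\|\le2^{3/2}\|\hat\Gamma^{[J]}-\Gamma^{[J]}\|.$$

The error of a score is at most $\|X^{(n)}\|\,\|\hat\phi_j-\phi_j^{[J]}\|$. This proves (4). Finally, (5) is Lemma 4 for kind (b). $\square$

**Proof of Prop. 2.** Fix $p$ and $\eta>0$, and let $F=\mathbb 1(B>\eta)$. By (A2) and (6), $\max(\alpha_{J+1},\beta_{J+1})\le\tau+\varepsilon$, which is at most $\eta/2$ with probability tending to one. On that event $\Pi F=F$, and (6) gives

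$$\|DF\|_2=\|\hat\Pi^\perp F\|_2\le\frac2\eta\|\hat\Pi^\perp V\|_2\le\frac2\eta\|\hat\Pi^\perp(\hat K_0-K_0)\|_2\le\frac{2\varepsilon}\eta.\tag{20}$$

Inserting $I=F+F^\perp$, we deduce that

$$\|\hat\Pi^\perp(\hat K_0-K_0)\|_2\le2\varepsilon^2/\eta+\|F^\perp(\hat K_0-K_0)\|_2.$$

The last term has second moment at most $N^{-1}\mathbb E(\|F^\perp U_p\|^2\|U\|^2)$, and this expectation tends to $0$ as $\eta\to0$. Hence $\|\hat\Pi^\perp(\hat K_0-K_0)\|_2=o_p(N^{-1/2})$. With $\tilde\Gamma=\hat{\mathbf\Pi}\Gamma\hat{\mathbf\Pi}$, it follows that

$$\hat\Gamma^{[J]}-\tilde\Gamma=\hat\Gamma-\Gamma+o_p(N^{-1/2}).\tag{21}$$

Returning to (20), we also get $\|DF\|_2=o_p(N^{-1/2})$ for every fixed $\eta$.

Now write $K_0=FK_0+B^{1/2}F^\perp G_0$, where $\|F^\perp G_0\|_2\to0$ as $\eta\to0$. This shows that $\tilde\Gamma$ and $\Gamma^{[J]}$ converge to $\Gamma$ in probability, which gives the limits of $\lambda_j^{[J]}$ and $\gamma_j$.

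Apply Lemmas 4 and 5 to the second summand, after normalization, and let $\eta\to0$. Their constants are uniform, so $\|\Gamma\mathbf D\Gamma\|=o_p(N^{-1/2})$. Under (A4) with $L\ge\sqrt{\log N}$, we likewise obtain $\|\mathbf D\Gamma\|_2=o_p(N^{-1/2})$.

By the eigenvalue inequality in the proof of Proposition 1, the first estimate shows that the $j$-th eigenvalue of $\tilde\Gamma$ is $\lambda_j^{[J]}+o_p(N^{-1/2})$. The second estimate gives $\tilde\Gamma=\Gamma^{[J]}+o_p(N^{-1/2})$.

A simple isolated eigenvalue and its normalized eigenvector are continuously differentiable functions of the operator (Kato (1966)). At $\Gamma$, their derivatives in a direction $T$ are

$$\langle T\phi_j,\phi_j\rangle\qquad\text{and}\qquad\sum_{k\ne j}\frac{\langle T\phi_j,\phi_k\rangle}{\lambda_j-\lambda_k}\phi_k.$$

The conclusions follow from (21) and $\sqrt N(\hat\Gamma-\Gamma)\Rightarrow\mathcal G$. $\square$

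**Proof of Prop. 3.** Take $p=1$. In all three models $\|B\|\le1/2$ for large $N$, and $J_2=1$ with probability tending to one. On this event, interlacing gives $\lambda_1^{[J]}\ge1$ and $\lambda_2^{[J]}\le1/2$, so $\gamma_1\ge1/2$.

Let $v=\mathbb E(SX_1)$, which has norm at most $1$, and let $\hat v$ be its empirical version. Write $\phi_1^{[J]}=(u,sf)$ and $\hat\phi_1=(\hat u,\hat sf)$. The first blocks of the two eigenvalue equations read

$$s\,\Pi v=(\lambda_1^{[J]}-B)u,\qquad\hat s\,\hat\Pi\hat v=(\hat\lambda_1-A)\hat u.$$

The first equation gives $\|u\|\le2|s|$, so $|s|\ge1/3$. Subtracting the equations and using (2), we obtain

$$\|Dv\|\le C\|\hat\phi_1-\phi_1^{[J]}\|+O_p(N^{-1/2}).$$

Since $\sqrt N\,r_N\to\infty$ in each model, it suffices to prove that $\mathbb P(\|Dv\|\ge c\,r_N)\ge c$.

*Model 1.* Here $\beta_1\ge10\tau_0$ and $\beta_2=5\tau_0$, and $A$ is diagonal in $(e_1,e_2)$. With probability tending to $1/e$, the rare value is absent from the sample, the first diagonal entry of $A$ is below $\tau_0$, and the second exceeds $3\tau_0$. Then $J=1$ and $D=e_2\otimes e_2-e_1\otimes e_1$. Hence $\|Dv\|\ge\sqrt{10\tau_0}/2\ge N^{-1/4}$.

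*Model 2.* Here $v=\sum_k\beta_ke_k$, and $A$ is diagonal with entries $N_k/N$, where the $N_k$ are multinomial counts. Given $\tau$, let $k=J^0$. For large $N$, the means of $N_k$ and $N_{k+1}$ lie within $2m$ of $N\tau$, and their standard deviations exceed $m/3$. Their correlation tends to zero.

The bivariate central limit theorem, applied along any sequence of thresholds in the range, shows that $\mathbb P(N_k<N\tau<N_{k+1}\mid\tau)\ge c$ uniformly in $\tau$. On this event $\hat\Pi$ retains $e_{k+1}$ but not $e_k$, whereas $\Pi$ retains an initial segment of the basis. So the diagonal operator $D$ has an entry $\pm1$ at position $k$ or $k+1$. Thus $\|Dv\|\ge\beta_{k+1}\ge1/(5m)$.

*Model 3.* Again $v=\sum_k\beta_ke_k$. The density of $\tau$ is at most $4m$. Hence $\min_k|\beta_k-\tau|\ge m^{-3}$ with probability at least $1-8/m$. Also $\varepsilon\le m^{-3}/2$ with probability tending to one. On these two events, $J=J^0$.

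Integrate the second-order resolvent identity over the circle with diameter $[\tau,2]$, on which both resolvents have norm at most $2m^3$. This gives

$$\Pi^\perp Dv=\sum_{l>J^0}q_le_l+O(m^9\varepsilon^2),\qquad q_l=\sum_{k\le J^0}\frac{\beta_kV_{kl}}{\beta_k-\beta_l}.$$

The remainder is $O_p(N^{-11/20})$. The variables $V_{kl}$, $k<l$, are uncorrelated, with variances $\beta_k\beta_l/N$. For large $N$, we have $0.3m\le J^0\le0.8m$, and $\beta_k\ge1/(10m)$ whenever $|k-J^0|\le m/10$. Therefore $\Theta=\sum_{l>J^0}q_l^2$ satisfies

$$\mathbb E_\tau\Theta=\frac1N\sum_{k\le J^0<l}\frac{\beta_k^3\beta_l}{(\beta_k-\beta_l)^2}\ge\frac cN\sum_{1\le d\le m/10}\frac d{d^2}\ge\frac{c'\log N}N.$$

Given $\tau$, each $q_l$ is a quadratic polynomial in Gaussian variables, so hypercontractivity gives $\mathbb E_\tau q_l^4\le81(\mathbb E_\tau q_l^2)^2$. By Minkowski's inequality, $\mathbb E_\tau\Theta^2\le81(\mathbb E_\tau\Theta)^2$. The Paley–Zygmund inequality then yields $\mathbb P(\Theta\ge\frac12\mathbb E_\tau\Theta\mid\tau)\ge1/324$, which completes the proof. $\square$
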